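# Nonparametric Inference and the Limits of Efficiency for Mediation Analysis with Many Patterns of Nonignorable Missing Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow variables allow mediation effects to be estimated when confounders are missing not at random. The available theory fixes the set of missingness patterns and obtains efficiency under a second completeness condition. We drop that condition and allow any number of patterns, including patterns that occur once. We assume that the normalized response odds and the representers of the target lie in known balls of reproducing kernel Hilbert spaces, that the odds are uniformly identified, and that the complete-data nuisance estimators meet rate conditions. We construct an estimator that is root-$n$ consistent and asymptotically normal uniformly over pattern distributions. If the efficient representers lie in the balls, it attains the efficiency bound of the shadow variable model whenever the expected fraction of units with a unique pattern tends to zero. This condition is sharp. For every sequence of pattern distributions that violates it and keeps a positive share of complete cases, there is a model satisfying our assumptions in which the worst-case error of every estimator exceeds the bound by any prescribed factor. Under an interior condition on the odds, we also obtain a worst-case variance guarantee for any number of patterns.

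**Key Words:** Good–Turing missing mass; Ill-posed inverse problem; Missing not at random; Semiparametric efficiency bound; Shadow variable.

## 1 Introduction

Causal mediation analysis splits the effect of a treatment into a part transmitted by a mediator and a part that is not. The split is identified by adjusting for pre-treatment confounders (Imai et al., 2010), which are often incomplete in surveys and health records. When the chance of observing a confounder depends on its own value, the missingness is nonignorable. One remedy is a shadow variable, which is informative about the missing values but has no role in the response mechanism.

We are concerned with studies that adjust for many incomplete confounders. With $d$ of them there can be $2^d$ missingness patterns. Even if each respondent skips only a few items, a sizable share of the sample may have a pattern that nobody else has. The response odds of such a pattern cannot be estimated. We ask whether normal inference is still possible, and whether it can be efficient.

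### 1.1 Prior work

Shadow variables were developed by d'Haultfoeuille (2010), among others, and applied to missing confounders by Yang et al. (2019). The closest work is Shan, Li and Ai (2024), hereafter SLA. They solve one integral equation for each pattern and prove that a sieve estimator of the mediation functional is asymptotically normal (their Theorem 3). Their efficiency result (Theorem 4) concerns a model larger than the shadow variable model and requires completeness in both directions. Their debiased estimator (Theorem 5) requires a product of convergence rates for each pattern. The set of patterns is fixed throughout. Shan, Wang, Li and Ai (2024) treat path-specific effects with a single missingness indicator.

Much is known for a single integral equation. Severini and Tripathi (2012) and Li et al. (2023) explain the role of the dual solution, which we call a representer. Bennett et al. (2022, 2023) obtain normal inference under source conditions. Graham and Rotnitzky (2026) show that locally uniform inference needs restrictions on the solutions, and that nonunique solutions can make some regular estimators inefficient.

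For several equations with different conditioning variables, Hristache and Patilea (2016) characterize the efficiency bound for a finite-dimensional parameter. Dong et al. (2025) and Xu et al. (2025) study efficiency with nonmonotone patterns under other missingness assumptions. To our knowledge, none of this work lets the number of equations or patterns grow with the sample size.

### 1.2 Our contributions

Our upper bounds hold under Assumptions 1–5 below. These require bounded kernel norms for the odds and representers, uniform identification of the odds, and rate conditions for the complete-data nuisance functions.

First, we prove uniform asymptotic normality with no restriction on the number of incomplete patterns or on how rare they are (Theorem 3). No individual odds function has to be estimated consistently, and the estimated representers need not converge. We also give primitive conditions, free of the number of patterns, under which the rate conditions hold (Theorem 2).

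Second, we replace local efficiency by efficiency in the shadow variable model itself, provided the efficient representers obey the norm bound (Theorem 4). The only condition on the patterns is that the expected fraction of units with a unique pattern vanishes. The ratio of the variance in SLA to ours can be arbitrarily large (Proposition 1).

Third, we show that this condition cannot be weakened (Theorem 5). When it fails, no estimator can stay within a universal factor of the bound. Under an interior condition on the odds, our estimator still attains the worst-case benchmark over mechanisms that differ only in how incomplete units are allocated to patterns.

Our regularity conditions and those of SLA are not nested. We do not need their second completeness condition, nor a representer in the range of the conditional expectation operator. We do need the representers to lie in known kernel balls.

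The construction borrows three ideas. Balancing over a function class comes from Hirshberg and Wager (2021). Sequential averaging with inverse standard deviation weights is due to Luedtke and van der Laan (2016). The potential argument for Theorem 4(iii) adapts one used for multicalibration by Hébert-Johnson et al. (2018).

### 1.3 Organization

Section 2 sets up the model and its efficiency bound. Section 3 defines the estimator, and Section 4 states the main results. Section 5 works out an example, and Section 6 discusses limitations. The proofs are in the supplementary material that follows.

We write $Pf$ for the mean of $f$ over a new unit, with estimated functions held fixed, and $\|f\|_2^2=Pf^2$. An unmarked norm is a Hilbert space or operator norm. Sums over $r$ run over the incomplete patterns of positive probability unless stated otherwise.

## 2 Mediation functionals and influence functions

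### 2.1 Basic framework of mediation analysis

Let $T$ be a binary treatment, $M$ a mediator, $Y$ an outcome and $X$ a vector of $d$ confounders. The target is $\theta=E\{Y(1,M(0))\}$. Define

$$\gamma=E(Y\mid T=1,M,X),\qquad \eta=E(\gamma\mid T=0,X),$$

$$b_1=\frac1{f(T=0\mid X)},\qquad b_2=\frac{f(M\mid T=0,X)}{f(T=1\mid X)f(M\mid T=1,X)}.$$

**Assumption 1 (Sequential ignorability and positivity).** Consistency holds. For all $t,t',v$, we have $\{Y(t,v),M(t')\}\perp T\mid X$ and $Y(t',v)\perp M(t)\mid T=t,X$. The conditional densities $f(t\mid X)$ and $f(v\mid t,X)$ are positive, and $Y,b_1,b_2$ are bounded.

Then $\theta=E\eta=E\kappa$, where

$$\kappa=\eta+(1-T)b_1(\gamma-\eta)+Tb_2(Y-\gamma).\tag{1}$$

With complete data, $\kappa-\theta$ is the influence function of $\theta$ in the nonparametric model (Tchetgen Tchetgen and Shpitser, 2012).

### 2.2 Pattern odds and representers

Let $W=(T,M,Y,X,Z)$, where $Z$ collects any auxiliary shadow variables. The pattern $R\in\{0,1\}^d$ marks the observed entries of $X$. Put $W_r=(T,M,Y,X_r,Z)$. We observe $n$ independent copies of $O=(R,W_R)$. Write $I_r=1(R=r)$, $\bar R=1(R=\mathbf 1)$ and $p_r=P(R=r)$. Let $\mathfrak X$ be a known function of $(T,M,Y,X)$, such as a subvector.

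**Assumption 2 (Shadow variables).** For each pattern of positive probability, $P(R=r\mid W)=\pi_r(\mathfrak X)>0$. The function $\pi_{\mathbf 1}$ is bounded away from zero.

Define the odds $o_r=\pi_r/\pi_{\mathbf 1}$, the normalized odds $h_r=o_r/p_r$ and the pooled weight $\omega=1+\sum_ro_r=1/\pi_{\mathbf 1}$. For any $f$ for which the means exist,

$$E\{I_rf(W)\}=E\{\bar R\,o_rf(W)\}.\tag{2}$$

A *representer* for pattern $r$ is a function $\nu_r(W_r)$ with $E(I_r\nu_r^2)<\infty$ and $E(\nu_r-\kappa\mid\mathfrak X)=0$. For any families $\nu=(\nu_r)$ and $h'=(h_r')$, put

$$\psi_\nu(O)=\bar R\kappa+\sum_r\{I_r\nu_r+\bar Ro_r(\kappa-\nu_r)\},\qquad V(\nu)=\operatorname{var}(\psi_\nu),\tag{3}$$

$$\mathcal L(\nu,h')=P\Big[\bar R\sum_rp_rh_r'(\nu_r-\kappa)^2+\bar R\Big\{\sum_rp_rh_r'(\nu_r-\kappa)\Big\}^2\Big].\tag{4}$$

We regard $\theta$ as a function of the law $F$ of $W$. Influence functions and regularity refer to the usual paths $dF_t=(1+tg)\,dF$ and $\pi_{r,t}\propto\pi_r\exp\{tg_r(\mathfrak X)\}$, where $g$ and the $g_r$ are bounded and $Eg=0$.

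**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $E(I_r\nu_r^2)<\infty$ for all $r$, then $E(\psi_\nu\mid W)=\kappa$ and $V(\nu)=\operatorname{var}(\kappa)+\mathcal L(\nu,h)$.*

*(ii) The influence functions of $\theta$ are exactly the functions $\psi_\nu-\theta$ in which every $\nu_r$ is a representer. If such a family exists, the efficiency bound $\sigma_*^2$ is the minimum of $V(\nu)$ over these families. All minimizers give the same function $\psi_*$.*

Theorem 1 is a direct tangent space calculation in the manner of Robins et al. (1994), and serves to define our benchmark. The influence function of SLA has the form $\psi_\nu-\theta$ for one particular $\nu$.

The set of representers depends only on the complete cases, but the best representer depends on the odds of the pattern. This is why validity will not require repeated patterns, while efficiency can.

## 3 Nonparametric estimation

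Let $\mathcal H$ and $\mathcal G_r$ be separable reproducing kernel Hilbert spaces of functions of $\mathfrak X$ and $W_r$, with measurable kernels bounded by one. Let $\phi$ and $\phi_r$ be the feature vectors, so that $h(\mathfrak X)=\langle h,\phi\rangle$ and $\nu_r(W_r)=\langle\nu_r,\phi_r\rangle$. Define

$$A_rh=E\{\bar Rh(\mathfrak X)\phi_r\},\qquad a(f)=E\{\bar Rf(W)\phi\},\qquad S_r=A_r^*A_r+\lambda.$$

Odds in $\mathcal H$ and representers in $\mathcal G_r$ satisfy

$$A_ro_r=E(I_r\phi_r),\qquad A_r^*\nu_r=a(\kappa).\tag{5}$$

Fix $B\ge1$. Let $\mathcal K=\{h\in\mathcal H:h\ge0,\ \|h\|\le B\}$, and let $\mathcal B_r$ be the ball of radius $B$ in $\mathcal G_r$. The symbol $\Pi$ denotes projection in $\mathcal H$.

We first describe a fit from five folds of size $m$, with empirical means $\mathbb P_1,\dots,\mathbb P_5$ and tuning parameters $(\lambda,t,J)=(\lambda_m,t_m,J_m)$. The minimizations in Steps 2 and 3 are convex, and we take the solution of least norm.

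**Step 1.** Use fold 1 to construct an estimator $\hat\kappa$ of $\kappa$. Theorem 2(ii) provides one.

**Step 2.** On fold 2, compute $\hat A_r=\mathbb P_2(\bar R\,\phi_r\otimes\phi)$, $\hat a=\mathbb P_2(\bar R\hat\kappa\phi)$ and $\hat S_r=\hat A_r^*\hat A_r+\lambda$. For the empirical mean $\mathbb Q$ of any further sample, put

$$\hat o_r[\mathbb Q]=\hat S_r^{-1}\hat A_r^*\,\mathbb Q(I_r\phi_r).\tag{6}$$

This estimator is poor for a rare pattern. It is linear in the incomplete units, however, so its noise averages out across patterns. The approximate representers are

$$\mathcal F_r=\Big\{\nu_r\in\mathcal B_r:\ \hat q_r(\nu_r)\le\min_{\mathcal B_r}\hat q_r+t\Big\},\qquad \hat q_r(\nu_r)=\|\hat S_r^{-1/2}(\hat a-\hat A_r^*\nu_r)\|.\tag{7}$$

The set $\mathcal F_r$ can be formed even if pattern $r$ has never been seen.

**Step 3a.** The first candidate uses the data of each pattern. Let $N_r$ be the number of units with pattern $r$ in fold 2, and let $\hat\mu_r$ be their average of $\phi_r$. Put

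$$\check h_r=\Pi_{\mathcal K}\{(\hat A_r^*\hat A_r+N_r^{-1/2})^{-1}\hat A_r^*\hat\mu_r\},\qquad\check o_r=N_r\check h_r/m,$$

with $\check h_r=0$ if $N_r=0$. Let $\hat\nu^{(1)}$ minimize, over $\prod_r\mathcal F_r$,

$$\hat{\mathcal L}(\nu)=\mathbb P_2\Big[\bar R\sum_r\check o_r(\nu_r-\hat\kappa)^2+\bar R\Big\{\sum_r\check o_r(\nu_r-\hat\kappa)\Big\}^2\Big].$$

**Step 3b.** The second candidate corrects a working guess of the odds using averages over patterns. It is needed only for Theorem 4(iii). Let $\hat{\mathcal K}=\{h\in\mathcal K:|\mathbb P_2(\bar Rh)-1|\le m^{-1/4}\}$, or $\mathcal K$ if this set is empty. Divide fold 3 into $2J$ batches of size $\lfloor m/(2J)\rfloor$, with means $\mathbb Q_j,\mathbb Q_j'$. Start from $h_r^1=\Pi_{\hat{\mathcal K}}0$ and $f_1=0$. For $j=1,\dots,J$, compute

$$c_r^j(\nu_r)=\mathbb Q_j\big[\bar R\{(\nu_r-\hat\kappa)^2+2f_j(\nu_r-\hat\kappa)\}\phi\big],$$

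$$\nu_r^j=\arg\min_{\nu_r\in\mathcal F_r}\langle h_r^j,c_r^j(\nu_r)\rangle,\qquad y_r^j=\hat o_r[\mathbb Q_j']-\mathbb Q_j'(I_r)h_r^j,$$

$$\hat\Delta_j=\sum_r\langle y_r^j,c_r^j(\nu_r^j)\rangle,\qquad\hat u_j=\sum_ry_r^j.$$

Let $\hat g_j$ be $\sum_r\hat o_r[\mathbb Q_j'](\nu_r^j-\hat\kappa)$, truncated pointwise to $[-2B^2,2B^2]$. Update

$$h_r^{j+1}=\Pi_{\hat{\mathcal K}}\big[h_r^j+J^{-1/2}\{\hat\Delta_jc_r^j(\nu_r^j)+\hat u_j\}\big],\qquad f_{j+1}=f_j+(\hat g_j-f_j)/j.$$

Set $\hat\nu_r^{(2)}=J^{-1}\sum_j\nu_r^j$, which belongs to the convex set $\mathcal F_r$.

**Step 4.** For each candidate $\hat\nu$, form $\hat\psi$ by substituting $\hat\kappa$, $\hat\nu_r$ and $\hat o_r[\mathbb P_4]$ in (3).

**Step 5.** For each candidate, let $\hat s$ be the larger of $1/B$ and the empirical standard deviation of $\hat\psi$ on fold 5. Keep the candidate with the smaller $\hat s$.

Finally, for $i\ge11$, let $m_i$ be the largest power of two with $5m_i<i$. Let $(\hat\nu_{[i]},\hat\psi_i,\hat s_i)$ be the fit from the first $5m_i$ observations. There are $O(\log n)$ distinct fits. With $n'=n-10$, define

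$$\hat\sigma=\Big(\frac1{n'}\sum_{i=11}^n\frac1{\hat s_i}\Big)^{-1},\qquad\hat\theta=\frac{\hat\sigma}{n'}\sum_{i=11}^n\frac{\hat\psi_i(O_i)}{\hat s_i}.\tag{8}$$

## 4 Asymptotic theory and efficient inference

### 4.1 Conditions and convergence rates

Let $\mathcal P$ be a class of laws satisfying Assumptions 1 and 2. Its members may have different dimensions $d$, each with its own known $\mathfrak X$ and kernels, and different unknown pattern distributions. Uniformity over $\mathcal P$ therefore allows the number of patterns to grow at any speed.

**Assumption 3 (Odds and representers).** For every $P\in\mathcal P$, we have $|\kappa|\le B$ and $\operatorname{var}(\kappa)\ge B^{-2}$. Every $h_r$ lies in $\mathcal K$, and every $\mathcal B_r$ contains a representer.

The function $h_r$ compares the law of $\mathfrak X$ in pattern $r$ with its law among complete cases. Bounding it places no lower bound on $p_r$.

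**Assumption 4 (Uniform identification).** Let $\beta_r(\lambda)^2=\lambda\langle h_r,(A_r^*A_r+\lambda)^{-1}h_r\rangle$. Then $\beta(\lambda)^2=\sup_{P\in\mathcal P}\sum_rp_r\beta_r(\lambda)^2$ tends to zero as $\lambda\downarrow0$.

No rate is prescribed. For a single law, the spectral theorem gives Assumption 4 whenever each $A_r$ is injective, which is a completeness condition within each pattern. We choose $0<\lambda_m\le1$ with

$$m\lambda_m\to\infty,\qquad m\lambda_m\beta(\lambda_m)^2=O(1).\tag{9}$$

Since $\beta$ is nondecreasing, $\lambda_m=m^{-1}\min\{m^{1/2},\beta(m^{-1/2})^{-2}\}$ always qualifies.

**Assumption 5 (Complete-data nuisances).** We have $|\hat\kappa|\le B$. Uniformly over $\mathcal P$, $E\|\hat\kappa-\kappa\|_2^2\to0$ and $E|P\hat\kappa-\theta|=o(m^{-1/2})$. Moreover,

$$e_m^2=\sup_{P\in\mathcal P}E\sum_rp_r\|S_r^{-1/2}a(\hat\kappa-\kappa)\|^2\to0.$$

The remaining tuning parameters satisfy $t_m>0$, $1\le J_m\le m/2$ and

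$$t_m\to0,\qquad(m\lambda_m)^{-1/2}+e_m=o(t_m),\qquad J_m\to\infty,\qquad J_m=o(m\lambda_m).\tag{10}$$

The degree of ill-posedness enters through Assumption 5. To make this explicit, define

$$\zeta_m^2=\sup_{P\in\mathcal P}\ \sup_r\ \sup_{0\ne h\in\mathcal H}\frac{\|h\|_2^2}{m(\|A_rh\|^2+\lambda_m\|h\|^2)}\le\frac1{m\lambda_m}.$$

**Theorem 2.** *Suppose Assumptions 1–4 and (9) hold.*

*(i) The pooled weight $\hat\omega=1+\sum_r\hat o_r[\mathbb P_4]$ satisfies $\sup_{\mathcal P}E\|\hat\omega-\omega\|_2^2=O(\zeta_m^2)$. For any $\hat\kappa$, we have $e_m^2\le m\zeta_m^2\sup_{\mathcal P}E\|\hat\kappa-\kappa\|_2^2$.*

*(ii) Suppose also that $\zeta_m=o(m^{-1/4})$, and that there are constants $B_0$ and $0<\alpha<2$, with $B_0+2B_0^2\le B$, for which the following hold throughout $\mathcal P$. We have $|Y|\le B_0$, $P(T=1\mid M,X)\ge1/B_0$ and $P(T=0\mid X)\ge1/B_0$. Each of $\gamma,\eta,b_1,b_2$ lies in a known, pointwise measurable class bounded by $B_0$, whose $L_2(Q)$ entropy at radius $x$ is at most $B_0x^{-\alpha}$ for all $Q$. Then iterated weighted least squares gives a $\hat\kappa$ satisfying Assumption 5.*

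The rate bound for the pooled weight does not involve the number of patterns. The condition $e_m\to0$ holds if the product of this rate and the rate of $\hat\kappa$ is $o(m^{-1/2})$. Theorem 5 of SLA has conditions of the same kind for each separate pattern.

For example, an interpolation inequality $\|h\|_2^2\le C\|A_rh\|\,\|h\|$, uniform in $P$ and $r$, gives $\zeta_m^2\le C/(m\lambda_m^{1/2})=o(m^{-1/2})$.

### 4.2 Asymptotic normality

**Theorem 3.** *Suppose Assumptions 1–5, (9) and (10) hold. Then $\sup_n\sup_{\mathcal P}E\hat\sigma<\infty$, and*

$$\sup_{P\in\mathcal P}\ \sup_{x\in\mathbb R}\Big|P\Big\{\frac{\sqrt n(\hat\theta-\theta)}{\hat\sigma}\le x\Big\}-\Phi(x)\Big|\to0,$$

*where $\Phi$ is the standard normal distribution function.*

Wald intervals therefore have uniformly correct coverage and length $O_p(n^{-1/2})$, even if no two incomplete units share a pattern.

### 4.3 Efficiency

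Let $\sigma_B^2(P)$ be the infimum of $V(\nu)$ over representers $\nu_r\in\mathcal B_r$. It equals the efficiency bound $\sigma_*^2(P)$ when an efficient family of representers lies in these balls. Define

$$G_n(P)=\sum_rp_r(1-p_r)^{n-1}.\tag{11}$$

This is the expected fraction of units whose pattern is incomplete and occurs once in the sample. The observed fraction is the missing mass estimator of Good (1953).

Let $[P]$ be the set of laws satisfying Assumption 2 whose normalized odds lie in $\mathcal K$ and which share with $P$ both the law of $(\bar R,W)$ and the law of $R$. They differ only in how incomplete units are allocated to patterns. Put $\bar\sigma_B(P)=\sup_{P'\in[P]}\sigma_B(P')$.

**Theorem 4.** *Suppose the conditions of Theorem 3 hold.*

*(i) Along every sequence $P_n\in\mathcal P$ with $G_n(P_n)\to0$, we have $\hat\sigma\le\sigma_B(P_n)+o_p(1)$.*

*(ii) Fix $P\in\mathcal P$ with $\sigma_B(P)=\sigma_*(P)$, and suppose $\mathcal H$ is dense in $L_2(\mathfrak X)$. Then $\hat\sigma\to\sigma_*$ in probability, and*

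$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\{\psi_*(O_i)-\theta\}+o_p(1).$$

*(iii) Suppose that, for some $\delta>0$, we have $h_r\ge\delta$ pointwise and $\|h_r\|\le B-\delta$ throughout $\mathcal P$. Then along every sequence $P_n\in\mathcal P$, we have $\hat\sigma\le\bar\sigma_B(P_n)+o_p(1)$.*

Part (ii) gives regularity and efficiency at a fixed law without a second completeness condition. Part (iii) places no condition on $G_n$. Its benchmark is the natural worst-case one: if $\sigma_B=\sigma_*$ on $[P]$, the convolution theorem shows that an estimator regular throughout $[P]$ has worst-case asymptotic variance at least $\bar\sigma_B^2(P)$ there.

**Remark 1.** With $K$ incomplete patterns, $G_n\le K/n$, so $K=o(n)$ suffices for part (i).

The condition can be much more demanding in terms of $d$. Suppose the entries of $R$ are marginally independent, each missing with probability $\mu/d$, where $\mu>0$ is fixed and $d\ge2\mu$. A pattern with $j$ missing entries has probability between $e^{-2\mu}(\mu/d)^j$ and $(\mu/d)^j$. The number of missing entries has mean $\mu$ and is asymptotically Poisson as $d\to\infty$. Hence $G_n\to0$ exactly when $\log d=o(\log n)$.

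### 4.4 Necessity of repeated patterns

**Theorem 5.** *Take any sequence of pattern distributions on $\{0,1\}^{d_n}$ whose complete-case probabilities are at least $c>0$ and for which $\limsup_nG_n>0$. For every $\Lambda>0$ there is a class $\mathcal P$ that satisfies Assumptions 1–5 and the interior condition of Theorem 4(iii), has $\sigma_B=\sigma_*$ throughout, and obeys*

$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P_n}P\big\{\sqrt n\,|\tilde\theta-\theta|\ge\Lambda\sigma_*(P)\big\}\ge\frac14$$

*for infinitely many $n$. Here $\mathcal P_n$ consists of the members of $\mathcal P$ with the $n$th pattern distribution, and the infimum is over all estimators.*

For a uniformly efficient estimator and $\Lambda=2$, this probability would eventually be below $0.05$. Consider, then, a sequence of pattern distributions with a positive share of complete cases. By Theorems 3–5, *the efficiency bound is uniformly attainable in every class satisfying our assumptions with $\sigma_B=\sigma_*$ if and only if $G_n\to0$*. The converse exhibits a hard class and does not say that every class is hard.

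## 5 An analytic example

Fix $0<c\le1$ and $0<\varepsilon\le c/16$. Take any law of $R$ with $p_{\mathbf 1}\ge c$, and assign a sign $s_r$ to each incomplete pattern. Draw $U\in\{-1,1\}$ with

$$P(U=1\mid R=\mathbf 1)=\tfrac12,\qquad P(U=s_r\mid R=r)=1-\varepsilon.$$

Given $(R,U)$, draw $X$ uniformly from $\{x\in\{-1,1\}^d:\prod_lx_l=U\}$. Independently draw $T\sim\text{Bernoulli}(\varepsilon)$ and $M\sim\text{Bernoulli}(1/2)$. Set $M(t)=M$ and $Y(t,v)=tU$.

Here $\mathfrak X=U$, and $(T,M,Y)$ are the shadow variables. Any missing entry of $X$ hides $U$, while $Y=TU$ reveals it for treated units. Let $\mathcal P^\varepsilon$ be the class of all these laws.

**Proposition 1.** *Use the kernels $1(u=u')$ and $1(y=y')$, the radius $B=6/\varepsilon$, and $\hat\kappa=U$. Then $\mathcal P^\varepsilon$ satisfies Assumptions 1–5 and the interior condition, and $\sigma_B^2=\sigma_*^2\le6$ throughout. For its members with $d=1$ and $p_{\mathbf 1}=1/2$, the variance in Theorem 3 of SLA is at least $1/(9\varepsilon)$.*

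The efficient representer exploits the sign $s_r$. In a frequent pattern, the treated units reveal this sign. In a rare pattern there are usually no treated units, and the sign acts as an incidental parameter in the sense of Neyman and Scott (1948). The inverse problem here is finite-dimensional and well posed, so the loss in Theorem 5 does not come from ill-posedness.

## 6 Discussion

Under our assumptions, rare patterns affect neither the root-$n$ rate nor the validity of Wald intervals. They can affect the attainable variance, and the fraction of units with a unique pattern is an observable diagnostic for this.

Several limitations remain. The radius $B$ is taken as known, and the tuning sequences depend on the class. Complete cases must have probability bounded away from zero. When $G_n$ does not vanish, we have not determined how far an estimator can adapt between $\sigma_B$ and $\bar\sigma_B$. We have not studied finite-sample performance.

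## Supplementary material

Constants $C$ and $o(1)$ terms are uniform in $P\in\mathcal P$, the pattern $r$ and the round $j$. A random variable is called *negligible* if its mean absolute value is $o(1)$.

### S1 Proof of Theorem 1

From (3),

$$\psi_\nu-\kappa=\sum_r(I_r-\bar Ro_r)(\nu_r-\kappa).$$

This has conditional mean zero given $W$. Its square is $\sum_rI_r(\nu_r-\kappa)^2+\bar R\{\sum_ro_r(\nu_r-\kappa)\}^2$. Part (i) follows from (2).

Let $\varphi(O)$ be centered and square integrable. Observed scores are conditional means of full scores given $O$. Thus $\varphi$ gives the correct derivative along all paths for $F$ exactly when $E(\varphi\mid W)=\kappa-\theta$. Write $\varphi+\theta=\nu_r(W_r)$ on $\{R=r\}$ for $r\ne\mathbf 1$. Solving the conditional mean equation for the value on $\{R=\mathbf 1\}$ gives $\varphi=\psi_\nu-\theta$.

Along paths for the mechanism, the derivative must vanish. With sums over all patterns, including $\mathbf 1$, this means

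$$0=\sum_rE\{g_r(I_r-\pi_r)\varphi\}=\sum_rE\{g_rI_r(\psi_\nu-\kappa)\}$$

for all bounded $g_r$. For $r\ne\mathbf 1$, this is the representer equation. The equation for $r=\mathbf 1$ follows from the others and part (i).

The influence functions form a closed affine subspace of $L_2$. If it is nonempty, it has a unique element of least norm. That element is the efficient influence function (van der Vaart, 1998, Section 25.3). ∎

### S2 Auxiliary lemmas

Let $\mathbb Q$ be the empirical mean of $m'$ units. For a bounded Hilbert-valued function $\xi$, expansion of the fourth power gives

$$E\|(\mathbb Q-P)\xi\|^4\le C/m'^2.\tag{S1}$$

Since $\nu_r-\kappa$ is the inner product of $(\nu_r,-1)$ and $(\phi_r,\kappa)$, applying (S1) to tensor products gives

$$E\sup_{\nu_r\in\mathcal B_r,\ \nu_{r'}\in\mathcal B_{r'}}\big\|(\mathbb Q-P)\{\bar Rw(\nu_r-\kappa)(\nu_{r'}-\kappa)\}\big\|\le Cm'^{-1/2}\tag{S2}$$

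for any fixed bounded $w$, scalar or $\mathcal H$-valued. The same holds with one factor omitted.

Put $D_r=\lambda^{-1/2}\|\hat A_r-A_r\|$. By (S1) in the Hilbert–Schmidt norm, $ED_r^4\le C(m\lambda)^{-2}$. The number $\|S_r^{1/2}h\|$ is the norm of the pair $(A_rh,\lambda^{1/2}h)$. The triangle inequality therefore gives $\|S_r^{1/2}h\|\le(1+D_r)\|\hat S_r^{1/2}h\|$. For every $\lambda>0$ and every bounded linear map $L$ on $\mathcal H$, it follows that

$$\|L\hat S_r^{-1/2}\|\le(1+D_r)\|LS_r^{-1/2}\|.\tag{S3}$$

We also use $\|\hat S_r^{-1/2}\hat A_r^*\|\le1$ and $\|\hat S_r^{-1/2}\|\le\lambda^{-1/2}$.

**Lemma S1.** *Put $w_r=\lambda^{1/2}\{BD_r+(1+D_r)\beta_r(\lambda)\}$. Let the $L_r$ be bounded linear maps from $\mathcal H$ into a common Hilbert space. Let $\mathbb Q$ be based on $m'\le m$ units independent of all the $(\hat A_r,L_r)$. Then, conditionally on these,*

$$E\Big\|\sum_rL_r(\hat o_r[\mathbb Q]-o_r)\Big\|^2\le\Big(\sum_rp_rw_r^2+\frac1{m'}\Big)\sum_rp_r\|L_r\hat S_r^{-1/2}\|^2.\tag{S4}$$

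*Under (9), $E\sum_rp_rw_r^2\le C/m$. If also $\|L_r\|\le C$, the unconditional mean square is at most $C/(m'\lambda)$.*

*Proof.* By (5), the conditional mean of $\hat o_r[\mathbb Q]$ is $p_r\tilde h_r$, where $\tilde h_r=\hat S_r^{-1}\hat A_r^*A_rh_r$. We have

$$\hat S_r^{1/2}(\tilde h_r-h_r)=\hat S_r^{-1/2}\hat A_r^*(A_r-\hat A_r)h_r-\lambda\hat S_r^{-1/2}h_r.$$

By (S3), its norm is at most $w_r$. The Cauchy–Schwarz inequality bounds the squared conditional bias by $(\sum_rp_rw_r^2)\sum_rp_r\|L_r\hat S_r^{-1/2}\|^2$.

The centered part is $(\mathbb Q-P)\sum_rI_rL_r\hat S_r^{-1}\hat A_r^*\phi_r$. The events $\{R=r\}$ are disjoint, so its mean square is at most $m'^{-1}\sum_rp_r\|L_r\hat S_r^{-1/2}\|^2$. This proves (S4).

Finally, $E\sum_rp_rw_r^2\le C\{m^{-1}+\lambda\beta(\lambda)^2\}\le C/m$. The last claim follows from $\|\hat S_r^{-1/2}\|\le\lambda^{-1/2}$. ∎

**Lemma S2.** *Under the conditions of Theorem 3, there are $z_r\ge0$ with $E\sum_rp_rz_r^2=o(t^2)$ such that:*

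*(a) every $\nu_r\in\mathcal F_r$ satisfies $\|\hat S_r^{-1/2}\{a(\hat\kappa)-A_r^*\nu_r\}\|\le2z_r+t$;*

*(b) if $z_r\le t$, then $\mathcal F_r$ contains every representer in $\mathcal B_r$.*

*Proof.* Put

$$\xi_r=\lambda^{-1/2}\|\hat a-a(\hat\kappa)\|+BD_r,\qquad z_r=\xi_r+(1+D_r)\|S_r^{-1/2}a(\hat\kappa-\kappa)\|.$$

Folds 1 and 2 are independent, so $E\sum_rp_rz_r^2\le C\{(m\lambda)^{-1}+e_m^2\}=o(t^2)$.

On $\mathcal B_r$, the norm in (a) differs from $\hat q_r$ by at most $\xi_r$. By (5) and (S3), every representer in $\mathcal B_r$ has $\hat q_r\le z_r$. This proves (b). It also gives $\hat q_r\le z_r+t$ on $\mathcal F_r$, which proves (a). ∎

For families that are bounded in norm, (4) gives

$$|\mathcal L(\nu,h')-\mathcal L(\nu',h'')|\le C\sum_rp_r\{1(\nu_r\ne\nu_r')+\|h_r'-h_r''\|\}.\tag{S5}$$

Let $\mathcal L_B(h')$ be the infimum of $\mathcal L(\nu,h')$ over representers in the balls. Given a family of such representers, replace those with $z_r>t$ by arbitrary members of $\mathcal F_r$. By (S5), for all $h_r'\in\mathcal K$,

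$$\min_{\nu\in\prod_r\mathcal F_r}\mathcal L(\nu,h')\le\mathcal L_B(h')+C\sum_rp_r1(z_r>t).\tag{S6}$$

The last term is negligible by Markov's inequality.

### S3 Proof of Theorem 2

(i) Apply (S4) with $L_r$ the embedding of $\mathcal H$ in $L_2$. By (S3), $\|L_r\hat S_r^{-1/2}\|^2\le m\zeta_m^2(1+D_r)^2$. The fourth moment bound gives $E\{w_r^2(1+D_{r'})^2\}\le C\{m^{-1}+\lambda\beta_r(\lambda)^2\}$ for all $r,r'$. Summing and using (9) proves the first claim. The second follows from

$$\|S_r^{-1/2}a(f)\|=\sup_{h\ne0}\frac{P(\bar Rfh)}{\|S_r^{1/2}h\|}\le m^{1/2}\zeta_m\|f\|_2.$$

(ii) We use weighted regressions of the type proposed by SLA. Split fold 1 into six parts of size $\lfloor m/6\rfloor$, taking $\hat\kappa=0$ if $m<6$. Use two parts to form $\hat\omega$, and truncate it to $[1,1+B]$. The proof of (i) gives $E\|\hat\omega-\omega\|_2^2=o(m^{-1/2})$.

Each $f_0\in\{\gamma,\eta,b_1,b_2\}$ satisfies $E\{(Df_0-Q)g\}=0$ for all bounded functions $g$ of its arguments. The respective pairs $(D,Q)$ are

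$$(T,TY),\qquad(1-T,(1-T)\gamma),\qquad(1-T,1),\qquad(T,(1-T)b_1).$$

Estimate the four functions in this order, each on a new part with empirical mean $\mathbb Q$. To do so, minimize $\mathbb Q\{\bar R\hat\omega(Df^2-2\hat Qf)\}$ over the given class to within $1/m$, where $\hat Q$ uses the earlier estimates.

For $g=f-f_0$, the excess loss is $\ell_g=\bar R\hat\omega\{Dg^2+2(Df_0-\hat Q)g\}$. Put $\rho=\|\hat\omega-\omega\|_2+\|\hat Q-Q\|_2$. The overlap conditions and $\pi_{\mathbf 1}\ge1/(1+B)$ give $P\ell_g\ge C^{-1}\|g\|_2^2-C\rho\|g\|_2$. Hence the error $\hat g$ obeys

$$\|\hat g\|_2^2\le C\{\rho^2+m^{-1}+\Xi(\|\hat g\|_2)\},\qquad\Xi(x)=\sup_{\|g\|_2\le x}|(\mathbb Q-P)\ell_g|.$$

The loss is pointwise Lipschitz in $g$, so the loss class is bounded and has uniform entropy at most $Cx^{-\alpha}$. For such classes, $E\,\Xi(\infty)^2\le C/m$, and

$$E\,\Xi(x)\le C(x^{1-\alpha/2}m^{-1/2}+x^{-\alpha}m^{-1}),\qquad0<x<1$$

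(van der Vaart and Wellner, 1996, Theorem 2.14.1; 2011, Theorem 2.1).

By induction over the four regressions, $E\rho^2=o(m^{-1/2})$. The bound on $\Xi(\infty)$ shows that $\|\hat g\|_2\to0$ in probability, uniformly over $\mathcal P$. Next,

$$E\,\Xi(\|\hat g\|_2)\le E\,\Xi(x)+Cm^{-1/2}P(\|\hat g\|_2>x)^{1/2}.$$

Letting $m\to\infty$ and then $x\downarrow0$ gives $E\|\hat g\|_2^2=o(m^{-1/2})$.

Substitute the four estimates in (1). Then $|\hat\kappa|\le B$ and $E\|\hat\kappa-\kappa\|_2^2=o(m^{-1/2})$, so $e_m\to0$ by (i). The four moment equations give

$$P\hat\kappa-\theta=P\big[(1-T)(\hat b_1-b_1)\{(\hat\gamma-\gamma)-(\hat\eta-\eta)\}-T(\hat b_2-b_2)(\hat\gamma-\gamma)\big].$$

Its mean absolute value is $o(m^{-1/2})$. ∎

### S4 Proof of Theorem 3

Consider either candidate $\hat\nu$. It lies in $\prod_r\mathcal F_r$ and is independent of folds 4 and 5. With $\hat o_r=\hat o_r[\mathbb P_4]$,

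$$\hat\psi-\psi_{\hat\nu}=\bar R\omega(\hat\kappa-\kappa)+\sum_r\bar R(\hat o_r-o_r)(\hat\kappa-\hat\nu_r).$$

Lemma S1 with $L_rh=\bar Rh(\hat\kappa-\hat\nu_r)\in L_2$ shows that $E\|\hat\psi-\psi_{\hat\nu}\|_2^2=o(1)$.

By Theorem 1(i), $P\psi_{\hat\nu}=\theta$. Therefore

$$P\hat\psi-\theta=(P\hat\kappa-\theta)+\sum_r\langle\hat o_r-o_r,\ a(\hat\kappa)-A_r^*\hat\nu_r\rangle.$$

By (S4), Lemma S2(a) and the Cauchy–Schwarz inequality, the sum has mean absolute value at most

$$Cm^{-1/2}\Big\{E\sum_rp_r(2z_r+t)^2\Big\}^{1/2}=o(m^{-1/2}).$$

The function $\psi_{\hat\nu}$ is bounded by $B+2B^2$, and $V(\hat\nu)\ge B^{-2}$. Its empirical standard deviation on fold 5 differs from that of $\hat\psi$ by at most $\{\mathbb P_5(\hat\psi-\psi_{\hat\nu})^2\}^{1/2}$. Altogether,

$$E|P\hat\psi-\theta|=o(m^{-1/2}),\qquad E\|\hat\psi-\psi_{\hat\nu}\|_2^2=o(1),\qquad E\{\hat s-V(\hat\nu)^{1/2}\}^2=o(1).\tag{S7}$$

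These quantities are also bounded over $\mathcal P$ for each fixed $m$. Each error of the selected candidate is at most the sum of the errors of the two candidates, so (S7) holds for it too.

Put

$$\Gamma_i=\frac{\psi_{\hat\nu_{[i]}}(O_i)-\theta}{V(\hat\nu_{[i]})^{1/2}},\qquad\Gamma_i'=\frac{\hat\psi_i(O_i)-\theta}{\hat s_i}-\Gamma_i.$$

Then $\sqrt{n'}(\hat\theta-\theta)/\hat\sigma=n'^{-1/2}\sum_i(\Gamma_i+\Gamma_i')$.

The $\Gamma_i$ are uniformly bounded martingale differences with conditional variance one. Their normalized sum converges to $N(0,1)$ along every sequence in $\mathcal P$, by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

Since $m_i\ge i/10$, (S7) gives $E|E(\Gamma_i'\mid O_1,\dots,O_{i-1})|=o(i^{-1/2})$ and $E\Gamma_i'^2=o(1)$ as $i\to\infty$. Splitting $\Gamma_i'$ into its conditional mean and a martingale difference shows that $n^{-1/2}\sum_i\Gamma_i'$ is negligible. This proves uniform normality.

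Finally, $\hat\sigma\le n'^{-1}\sum_i\hat s_i$, and the right side has bounded mean. ∎

### S5 Proof of Theorem 4

**Part (i).** Suppose $N_r\ge1$, and put $\ell=N_r^{-1/2}$. Before projection, the error of $\check h_r$ is

$$(\hat A_r^*\hat A_r+\ell)^{-1}\{\hat A_r^*(\hat\mu_r-\hat A_rh_r)-\ell h_r\}.$$

Projection does not increase it. Using (S3) with $\ell$ in place of $\lambda$, and $\beta_r\le B$, we obtain

$$\|\check h_r-h_r\|\le N_r^{1/4}\|\hat\mu_r-A_rh_r\|+2Bm^{1/4}\|\hat A_r-A_r\|+\beta_r(N_r^{-1/2}).$$

By (5), $A_rh_r=E(\phi_r\mid R=r)$. The first term therefore has conditional mean at most $N_r^{-1/4}$ given $N_r$.

Fix $L\ge1$ and put $q_m=\sum_rp_r1(mp_r<2L)$. If $mp_r\ge2L$, then $P(N_r<L)\le2/L$ by Chebyshev's inequality, and $E|N_r/m-p_r|\le p_rL^{-1/2}$. Every pattern also satisfies $\|\check h_r-h_r\|\le2B$ and $E\|\check o_r-o_r\|\le2Bp_r$. Consequently,

$$E\sum_r\|\check o_r-o_r\|\le C\{q_m+L^{-1/4}+\beta(L^{-1/2})+m^{-1/4}\}.$$

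Replacing $(\check o_r,\hat\kappa)$ by $(o_r,\kappa)$ changes $\hat{\mathcal L}(\nu)$ by at most $C\sum_r\|\check o_r-o_r\|+C\,\mathbb P_2(\bar R|\hat\kappa-\kappa|)$. After this replacement, expand the square. The resulting terms have the form in (S2), with weights $p_r$ or $p_rp_{r'}$ whose total is at most two. Their combined deviation from $\mathcal L(\nu,h)$, uniformly over the balls, has mean $O(m^{-1/2})$.

By the definition of $\hat\nu^{(1)}$ and (S6),

$$E\{V(\hat\nu^{(1)})-\sigma_B^2\}_+\le C\{q_m+L^{-1/4}+\beta(L^{-1/2})\}+o(1).\tag{S8}$$

Fix $x>0$. If $m\ge xn$, every pattern counted in $q_m$ has $np_r<2L/x$. Since $1-p\ge e^{-2p}$ for $p\le1/2$, we get $q_m\le e^{4L/x}G_n$ for large $n$.

Now use $\hat\sigma\le n'^{-1}\sum_i\hat s_i$, the selection in Step 5, (S7) and (S8). The indices with $m_i<xn$ contribute $O(x)$ to the bound on $E(\hat\sigma-\sigma_B)_+$. Let $n\to\infty$, and then let $L\to\infty$ and $x\downarrow0$.

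**Part (ii).** For a fixed law, $q_m=0$ for large $m$. By (S7) and (S8), the selected candidate has $V(\hat\nu)\le\sigma_*^2+o_p(1)$. Lemma S2(a), Assumption 5 and $\|\hat S_r\|\le2$ give $A_r^*\hat\nu_r\to a(\kappa)$ in probability for each $r$.

Consider a deterministic sequence in the balls with these two properties. Every subsequence has a further subsequence converging weakly, and hence pointwise, to some $\nu$. Bounded convergence gives $A_r^*\nu_r=a(\kappa)$ and $V(\nu)\le\sigma_*^2$, and the corresponding functions (3) converge to $\psi_\nu$ in $L_2$. Since $\mathcal H$ is dense, each $\nu_r$ is a representer. Theorem 1 then forces $\psi_\nu=\psi_*$.

The subsequence criterion for convergence in probability, together with boundedness, gives $E\|\psi_{\hat\nu}-\psi_*\|_2^2\to0$. Thus $\hat\sigma\to\sigma_*$. The martingale differences $\Gamma_i-\{\psi_*(O_i)-\theta\}/\sigma_*$ tend to zero in mean square, so the expansion follows from Section S4.

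**Part (iii).** It suffices to show that $\{V(\hat\nu^{(2)})-\bar\sigma_B^2\}_+$ is negligible. The conclusion then follows by averaging, as in part (i). We may assume that incomplete patterns exist.

We work on the event $B\|(\mathbb P_2-P)(\bar R\phi)\|\le m^{-1/4}$, whose probability tends to one uniformly. Since $P(\bar Rh_r)=1$, every $h_r$ belongs to $\hat{\mathcal K}$ on this event. Also, every $h\in\hat{\mathcal K}$ has $|P(\bar Rh)-1|\le2m^{-1/4}$.

*The working odds match the relevant averages.* Define the bounded quantities

$$\Delta_j=\sum_rp_r\langle h_r-h_r^j,c_r^j(\nu_r^j)\rangle,\qquad u_j=\sum_rp_r(h_r-h_r^j),\qquad g_j=\sum_ro_r(\nu_r^j-\kappa).$$

Apply Lemma S1 to $\mathbb Q_j'$, and apply (S1) to the terms containing $\mathbb Q_j'(I_r)$. Since $|g_j|\le2B^2$, truncation only reduces the error of $\hat g_j$. We obtain

$$E\{(\hat\Delta_j-\Delta_j)^2+\|\hat u_j-u_j\|^2+\|\hat g_j-g_j\|_2^2\}\le\frac{CJ}{m\lambda}+CE\|\hat\kappa-\kappa\|_2^2=o(1).\tag{S9}$$

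Let $\Psi_j=\sum_rp_r\|h_r^j-h_r\|^2\le4B^2$. Projection is nonexpansive, so

$$\Psi_{j+1}\le\Psi_j-2J^{-1/2}(\hat\Delta_j\Delta_j+\langle\hat u_j,u_j\rangle)+CJ^{-1}(\hat\Delta_j^2+\|\hat u_j\|^2).$$

Summing over $j$ and using (S9) shows that

$$J^{-1}\sum_j(\Delta_j^2+\|u_j\|^2)\quad\text{is negligible}.\tag{S10}$$

*The true loss is bounded by the working losses.* Define

$$\mathcal L_j(\nu,h')=\sum_rp_rP\big[\bar Rh_r'\{(\nu_r-\kappa)^2+2f_j(\nu_r-\kappa)\}\big]-P(\bar Rf_j^2).$$

The inequality $2fg-f^2\le g^2$ gives $\mathcal L_j\le\mathcal L$.

The recursion for $f_j$ gives $f_{J+1}=J^{-1}\sum_j\hat g_j$ and

$$jf_{j+1}^2-(j-1)f_j^2=2f_j\hat g_j-f_j^2+(\hat g_j-f_j)^2/j.$$

Multiply by $\bar R$, integrate, and average over $j$. The last term contributes $O\{(1+\log J)/J\}$. By (S9) and convexity of the first term in (4),

$$\mathcal L(\hat\nu^{(2)},h)\le J^{-1}\sum_j\mathcal L_j(\nu^j,h)+\text{a negligible term}.$$

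Next put

$$\chi_j=\sum_rp_r\sup_{\nu_r\in\mathcal B_r}\big\|c_r^j(\nu_r)-P[\bar R\{(\nu_r-\kappa)^2+2f_j(\nu_r-\kappa)\}\phi]\big\|.$$

The function $f_j$ is bounded and independent of $\mathbb Q_j$. Thus $\chi_j$ is negligible by (S2) and Assumption 5. The definitions of $\Delta_j$ and $\nu_r^j$ give, for every $\nu\in\prod_r\mathcal F_r$,

$$\mathcal L_j(\nu^j,h)\le\mathcal L_j(\nu,h^j)+\Delta_j+2B\chi_j.$$

Combining these inequalities with (S6) and (S10),

$$\mathcal L(\hat\nu^{(2)},h)\le J^{-1}\sum_j\mathcal L_B(h^j)+\text{a negligible term}.\tag{S11}$$

*The working odds are close to laws in $[P]$.* Fix $j$ and write $q=\sum_rp_r$. Put

$$k_r=h_r^j+\{1-P(\bar Rh_r^j)\}h_r,\qquad\bar u=\sum_rp_r(h_r-k_r),\qquad k_r'=k_r+\bar u/q.$$

Then $P(\bar Rk_r')=1$ and $\sum_rp_rk_r'=\omega-1$. Moreover,

$$\|k_r'-h_r^j\|\le\rho:=2Bm^{-1/4}+\|\bar u\|/q,\qquad\|\bar u\|\le\|u_j\|+2Bm^{-1/4}.$$

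By the interior condition, $h_r''=(\delta k_r'+2\rho h_r)/(\delta+2\rho)$ is strictly positive and has norm at most $B$. It satisfies the same two linear identities as $k_r'$. Hence $\pi_r''=\pi_{\mathbf 1}p_rh_r''$ defines a law in $[P]$.

This law has the same $\kappa$ and the same representers in the balls as $P$. Therefore $\operatorname{var}(\kappa)+\mathcal L_B(h'')\le\bar\sigma_B^2$. Finally,

$$\sum_rp_r\|h_r''-h_r^j\|\le Cq\rho\le C(m^{-1/4}+\|u_j\|).$$

Now (S5), (S10) and (S11) complete the proof. ∎

### S6 Proof of Proposition 1

Assumptions 1 and 2 hold by construction. We have $\gamma=\eta=\kappa=U$, so Assumption 5 holds with $e_m=0$. Also, $c\le\operatorname{var}(\kappa)\le1$.

The normalized odds are $h_r(u)=2P(U=u\mid R=r)/p_{\mathbf 1}$. Thus $h_r\ge2\varepsilon$ and $\|h_r\|\le2/c\le B-2\varepsilon$. For $y=\pm1$, we have $(A_rh)(y)=p_{\mathbf 1}\varepsilon h(y)/2$. Hence $\|A_rh\|\ge c\varepsilon\|h\|/2$, which gives Assumption 4.

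For each incomplete $r$, the pair $(M,X_r)$ is independent of $(R,U,Y)$, and $T=|Y|$. Conditioning $\psi_\nu$ on $(R,U,Y)$ therefore replaces each representer by its conditional mean given $Y$. This is again a representer, and the variance does not increase.

The representers that depend only on $Y$ are $\nu_r=x_r+T(U-x_r)/\varepsilon$, where $x_r\in\mathbb R$. With $H(u)=\sum_ro_r(u)(x_r-u)$, their loss is

$$\mathcal L(\nu,h)=\frac{1-\varepsilon}{\varepsilon}\Big[\sum_rp_rE\{(x_r-U)^2\mid R=r\}+E\{\bar RH(U)^2\}\Big].\tag{S12}$$

At $x_r=s_r$, the first term in brackets is at most $4\varepsilon$. Also $|H|\le4\varepsilon/p_{\mathbf 1}$, so the second is at most $16\varepsilon^2/c\le\varepsilon$. It follows that $\sigma_*^2\le6$.

At the minimizer, $E(\bar RH^2)\le5\varepsilon$, and hence $H^2\le10\varepsilon/c\le1$. The first-order condition is $x_r=E\{U-H(U)\mid R=r\}$, so $|x_r|\le2$. The efficient representers thus have norm at most $\sqrt3(2+3/\varepsilon)\le B$. This proves Assumption 3 and $\sigma_B=\sigma_*$.

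When $d=1$, the representer of SLA has the form $E\{\bar R\varrho(U)\mid T,M,Y\}$. Its value at $Y=0$ equals its overall mean, and every representer has mean $\theta$. It therefore corresponds to $x_r=\theta$. If $p_{\mathbf 1}=1/2$, then $|\theta|\le1/2$, and (S12) is at least $(1-\varepsilon)/(8\varepsilon)\ge1/(9\varepsilon)$. ∎

### S7 Proof of Theorem 5

Choose $g\in(0,1]$ such that $G_n\ge g$ for infinitely many $n$, and consider only large such $n$. Put

$$L=2\log(2/g),\qquad\varepsilon=\min\Big\{\frac c{16},\ \frac1{4096L},\ \frac g{6144\Lambda^2}\Big\}.$$

Take $\mathcal P=\mathcal P^\varepsilon$, which has the required properties by Proposition 1.

Let $\mathcal S=\{r\ne\mathbf 1:np_r\le L\}$ and $q=\sum_{r\in\mathcal S}p_r$. Since $G_n\le q+e^{-L/2}$, we have $q\ge g/2$. Put $\tau=(32n\varepsilon q)^{-1/2}$, which is at most $1/2$ for large $n$.

Define two priors on the signs. Under both, $s_r=1$ outside $\mathcal S$. Inside $\mathcal S$, the signs are independent, with mean $\tau$ under the first prior and $-\tau$ under the second.

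*The two mixtures are close.* Reveal all the $(R_i,T_i)$, and reveal $s_r$ for every $r\in\mathcal S$ that contains a treated unit. Given this information, the law of the observed data is the same under both priors. Indeed, the law of a complete unit is free of the signs, and an untreated incomplete unit reveals nothing about $U$ beyond its pattern.

The law of the $(R_i,T_i)$ is free of the signs, and the expected number of revealed signs is at most $n\varepsilon q$. Each contributes Kullback–Leibler divergence $\tau\log\{(1+\tau)/(1-\tau)\}\le4\tau^2$. By data processing, the divergence between the mixture laws of the sample is at most $4n\varepsilon q\tau^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

*The targets are separated.* We have $\theta=(1-2\varepsilon)\sum_rp_rs_r$. Its prior means are $\theta_0\pm\Delta$, where $\theta_0$ is the contribution from outside $\mathcal S$ and $\Delta=(1-2\varepsilon)\tau q$. In particular, $n\Delta^2\ge q/(128\varepsilon)$.

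Under either prior, the variance of $\theta$ is at most $\sum_{\mathcal S}p_r^2\le Lq/n$. The probability that $\theta$ differs from its prior mean by more than $\Delta/2$ is therefore at most $512L\varepsilon\le1/8$.

*Conclusion.* Given an estimator $\tilde\theta$, test between the priors by the sign of $\tilde\theta-\theta_0$. The two error probabilities sum to at least $3/4$. An error implies either $|\tilde\theta-\theta|\ge\Delta/2$ or a prior deviation larger than $\Delta/2$. Hence

$$\frac34\le2\sup_{P\in\mathcal P_n}P(|\tilde\theta-\theta|\ge\Delta/2)+\frac14.$$

Finally, $\sqrt n\,\Delta/2\ge\{g/(1024\varepsilon)\}^{1/2}\ge\sqrt6\,\Lambda\ge\Lambda\sigma_*(P)$. ∎

## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022), 'Inference on strongly identified functionals of weakly identified functions', arXiv:2208.08291.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023), 'Source condition double robust inference on functionals of inverse problems', arXiv:2307.13793.

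d'Haultfoeuille, X. (2010), 'A new instrumental method for dealing with endogenous selection', *Journal of Econometrics* 154, 1–15.

Dong, J., Wong, R. K. W. and Chan, K. C. G. (2025), 'Efficient estimation under multiple missing patterns via balancing weights', arXiv:2504.13467.

Good, I. J. (1953), 'The population frequencies of species and the estimation of population parameters', *Biometrika* 40, 237–264.

Graham, E. and Rotnitzky, A. (2026), 'On local inference for functionals of ill-posed inverse problems', arXiv:2610.19350.

Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Hébert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018), 'Multicalibration: calibration for the (computationally-identifiable) masses', *Proceedings of the 35th International Conference on Machine Learning*.

Hirshberg, D. A. and Wager, S. (2021), 'Augmented minimax linear estimation', *Annals of Statistics* 49, 3206–3227.

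Hristache, M. and Patilea, V. (2016), 'Semiparametric efficiency bounds for conditional moment restriction models with different conditioning variables', *Econometric Theory* 32, 917–946.

Imai, K., Keele, L. and Yamamoto, T. (2010), 'Identification, inference and sensitivity analysis for causal mediation effects', *Statistical Science* 25, 51–71.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023), 'Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution', *Journal of the Royal Statistical Society B* 85, 913–935.

Luedtke, A. R. and van der Laan, M. J. (2016), 'Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy', *Annals of Statistics* 44, 713–742.

Neyman, J. and Scott, E. L. (1948), 'Consistent estimates based on partially consistent observations', *Econometrica* 16, 1–32.

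Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994), 'Estimation of regression coefficients when some regressors are not always observed', *Journal of the American Statistical Association* 89, 846–866.

Severini, T. A. and Tripathi, G. (2012), 'Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors', *Journal of Econometrics* 170, 491–498.

Shan, J., Li, W. and Ai, C. (2024), 'Efficient nonparametric inference for mediation analysis with nonignorable missing confounders', arXiv:2402.05384.

Shan, J., Wang, T., Li, W. and Ai, C. (2024), 'Nonparametric estimation of path-specific effects in presence of nonignorable missing covariates', arXiv:2409.01248.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012), 'Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis', *Annals of Statistics* 40, 1816–1845.

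van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

van der Vaart, A. W. and Wellner, J. A. (2011), 'A local maximal inequality under uniform entropy', *Electronic Journal of Statistics* 5, 192–203.

Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025), 'Towards efficient inference under nonmonotone missingness with general imputation', arXiv:2509.24158.

Yang, S., Wang, L. and Ding, P. (2019), 'Causal inference with confounders missing not at random', *Biometrika* 106, 875–888.
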